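# A short proof of the second order conditions for convex composite NDO

Claude

*Autonomous unpublished manuscript*

Let $F:=h\circ f$, where $h:\mathbb R^m\to\mathbb R$ is finite valued and convex, and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and is twice differentiable at the point under study. We give a short, self-contained proof of Burke's second order necessary and sufficient conditions for a local minimum of $F$. The necessary condition comes from one application of the convexity inequality along a parabola, followed by the choice of one subgradient. The only results quoted from convex analysis are that a finite convex function is locally Lipschitz and has nonempty compact subdifferentials.

*Key words:* Composite functions, second order conditions, Lagrange multipliers.

## 1. Introduction

We are concerned with the problem

$$\text{P:}\qquad \text{minimize}\quad F(x):=h(f(x))\quad\text{over } x\in\mathbb R^n,$$

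in which $h:\mathbb R^m\to\mathbb R$ is convex and $f:\mathbb R^n\to\mathbb R^m$ is continuously differentiable. Finite minimax problems and exact penalty functions are the standard examples. Second order conditions for P were found by Ioffe [7] for sublinear $h$, and by Burke [3, Theorem 4.1] for every finite convex $h$, with $f$ of class $C^2$ near the point in question. Burke and Poliquin [4] later treated infinite values of $h$ by reduction to the finite case.

The difficult half of Burke's theorem is the necessary condition. In [3] it is deduced from a local dualization theorem, which rests on Ioffe's theory of Levitin–Miljutin–Osmolovskii (LMO) approximations [6]. A second route uses parabolic arcs and was developed by Ben-Tal and Zowe [1], Kawasaki [8], Cominetti [5] and Penot [10]; see Bonnans and Shapiro [2] for a systematic account. It yields conditions with an additional curvature term, from which Burke's can be recovered. A more recent treatment, by epi-derivatives under a parabolic regularity hypothesis, is given in [9].

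Our purpose is to prove the whole of Burke's theorem without either apparatus. We keep the parabolic arcs, but we do not differentiate $h$ along them. Instead we write the image of the arc as a convex combination of three points. This shows at once that $h$ attains its *global* minimum over a certain translated convex cone at the vertex, and the multiplier is then a subgradient. The theorem is not new, and the contribution lies in this shortcut. For the sufficient condition we use the customary argument with a sequence of directions.

Section 2 fixes the notation, and Section 3 contains the two lemmas. In Section 4 we prove the theorem and compare the proof with earlier ones. Section 5 concerns the word "isolated" in the original statement.

## 2. Notation and a normalization for P

We use two textbook facts about a convex function $g:\mathbb R^m\to\mathbb R$ [12, Theorems 10.4 and 23.4]:

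(A) $g$ is locally Lipschitz;

(B) for every $u$, the set $\partial g(u):=\{y^*: g(v)\ge g(u)+\langle y^*,v-u\rangle \text{ for all } v\}$ is nonempty and compact.

Fix a point $z$ at which $f$ is twice differentiable, and put $\Delta F(z;d):=h(f(z)+f'(z)d)-h(f(z))$. By (A), $F$ is locally Lipschitz and $F(z+td)-F(z)=\Delta F(z;td)+o(t)$. Since $\Delta F(z;\cdot)$ is finite and convex, the one-sided directional derivative $F'(z;d)$ exists. As in [3], define the cones

$$K(z):=\{d:\Delta F(z;\tau d)\le 0\text{ for some }\tau>0\},\qquad D(z):=\{d:F'(z;d)\le 0\},$$

the Lagrangian $L(x,y^*):=\langle y^*,f(x)\rangle-h^*(y^*)$, where $h^*$ is the Fenchel conjugate of $h$, and the multiplier set

$$M(z):=\{y^*\in\partial h(f(z)): f'(z)^{\mathrm T}y^*=0\}.$$

The term $h^*(y^*)$ disappears on differentiation in $x$ and plays no further part. By (B), $M(z)$ is compact, so the maxima below are attained whenever $M(z)\neq\emptyset$.

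Replacing $f$ by $f(z+\cdot)-f(z)$ and $h$ by $h(f(z)+\cdot)-h(f(z))$ changes neither the three sets just defined nor the Hessians $\nabla^2_{xx}L$ at the base point. In the lemmas and proofs we therefore assume that

$$z=0,\qquad f(0)=0,\qquad h(0)=0.$$

With $A:=f'(0)$ and $Q(x):=\tfrac12 f''(0)(x,x)$, we then have

$$f(x)=Ax+Q(x)+o(\|x\|^2),\qquad d^{\mathrm T}\nabla^2_{xx}L(0,y^*)d=2\langle y^*,Q(d)\rangle. \tag{2.1}$$

Convexity of $h$, applied to the three points $a$, $b$ and $0$, gives

$$h(\alpha a+\beta b)\le\alpha h(a)+\beta h(b)\qquad(\alpha,\beta\ge0,\ \alpha+\beta\le1). \tag{2.2}$$

## 3. A convex inequality for P and a multiplier lemma

The key step is to read the coefficient $t^2$ in the expansion of $f$ along a parabola as one of the weights in (2.2).

**Lemma 3.1.** *If $F$ has a local minimum at $0$, then*

$$h(Aw+Q(d))\ge0\qquad\text{for all } w\in\mathbb R^n \text{ and } d\in\overline{K(0)}.$$

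**Proof.** By continuity we may assume that $d\in K(0)$, so that $h(\tau Ad)\le0$ for some $\tau>0$. By (2.1),

$$f(td+t^2w)=tAd+t^2v_t,\qquad\text{where } v_t\to Aw+Q(d)\text{ as }t\downarrow0.$$

For small $t>0$, local minimality and (2.2) give

$$0\le h(tAd+t^2v_t)\le \frac t\tau\,h(\tau Ad)+t^2h(v_t)\le t^2h(v_t).$$

Divide by $t^2$ and let $t\downarrow0$. □

The second lemma is the classical optimality condition for a convex function on a convex set [12, Theorem 27.4]. For completeness we include the usual proof by a perturbation function.

**Lemma 3.2.** *Let $C\subset\mathbb R^m$ be a convex set containing $0$ on which $h\ge0$. Then some $y^*\in\partial h(0)$ satisfies $\langle y^*,c\rangle\ge0$ for all $c\in C$.*

**Proof.** Set $\varphi(v):=\inf_{c\in C}h(v+c)$, so that $\varphi(0)=0$. For $c\in C$ we have $0\le 2h(c/2)\le h(v+c)+h(-v)$, so $\varphi$ is finite. It is convex because $h$ and $C$ are. By (B) there is a $y^*\in\partial\varphi(0)$, and then

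$$\langle y^*,v\rangle\le h(v+c)\qquad\text{for all } v\in\mathbb R^m,\ c\in C.$$

Taking $c=0$ gives $y^*\in\partial h(0)$, and taking $v=-c$ gives $\langle y^*,c\rangle\ge0$. □

## 4. The second order conditions for P

We can now prove Burke's theorem. We assume a second derivative only at $z$, and we conclude quadratic growth in part (2). Both refinements are familiar and cost nothing here.

**Theorem 4.1** (Burke [3, Theorem 4.1]). *Let $F$, $h$ and $f$ be as in* P, *and let $f$ be twice differentiable at $z$.*

(1) *If $F$ has a local minimum at $z$, then $M(z)\ne\emptyset$ and*

$$\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y^*)d: y^*\in M(z)\}\ge0\qquad\text{for all } d\in\overline{K(z)}.$$

(2) *If $M(z)\neq\emptyset$ and*

$$\max\{d^{\mathrm T}\nabla^2_{xx}L(z,y^*)d: y^*\in M(z)\}>0\qquad\text{for all nonzero } d\in D(z),$$

*then there is a $\gamma>0$ such that $F(x)\ge F(z)+\gamma\|x-z\|^2$ for all $x$ near $z$. In particular, $z$ is a strict local minimizer of $F$.*

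**Proof.** We use the normalization of Section 2.

(1) Let $d\in\overline{K(0)}$. The choice $d=0$ is always available, so the argument will also show that $M(0)\ne\emptyset$. Since $\overline{K(0)}$ is a cone and $sQ(d)=Q(\sqrt s\,d)$, Lemma 3.1 shows that $h\ge0$ on the convex cone

$$C:=\{Aw+sQ(d): w\in\mathbb R^n,\ s\ge0\}.$$

Lemma 3.2 provides a $y^*\in\partial h(0)$ that is nonnegative on $C$. As $C$ contains the range of $A$, we have $A^{\mathrm T}y^*=0$, that is, $y^*\in M(0)$. As $C$ contains $Q(d)$, we have $\langle y^*,Q(d)\rangle\ge0$. By (2.1) this is the assertion.

(2) If no such $\gamma$ exists, there are unit vectors $d_i$ and positive numbers $t_i\to0$ with $F(t_id_i)<t_i^2/i$. Passing to a subsequence, we may assume that $d_i\to d$ with $\|d\|=1$. If $\kappa$ is a Lipschitz constant for $F$ near $0$, then for large $i$

$$F(t_id)/t_i\le t_i/i+\kappa\|d-d_i\|\to0,$$

so $d\in D(0)$. By hypothesis, some $y^*\in M(0)$ has $\langle y^*,Q(d)\rangle>0$. However, the subgradient inequality, (2.1) and $A^{\mathrm T}y^*=0$ give

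$$t_i^2/i>h(f(t_id_i))\ge\langle y^*,f(t_id_i)\rangle=t_i^2\langle y^*,Q(d_i)\rangle+o(t_i^2).$$

Dividing by $t_i^2$ and letting $i\to\infty$ yields $\langle y^*,Q(d)\rangle\le0$, a contradiction. □

We close this section by comparing the argument with its predecessors.

**The original proof.** For part (1), Burke introduces sets $M_{\eta\varepsilon}(z)$ of approximate multipliers, defined through the $\varepsilon$-subdifferential. He shows that the maximum of $L$ over each of them has a local minimum at $z$, expands this maximum, and lets $\eta,\varepsilon\downarrow0$. The local minimality is [3, Theorem 3.1], whose proof combines Propositions 1 and 5 of [6] with a computation of conjugates. Lemmas 3.1 and 3.2 replace all of this. His proof of part (2), which he credits to Rockafellar, divides the unit sphere into a neighborhood of $D(z)$ and its complement. The sequential argument, which is standard (see, e.g., [2, 13]), avoids that division.

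**The parabolic proof.** The closest earlier argument, and the simplest known to us, is the one for radial critical directions behind [2, Proposition 3.53] (restated in [13, Lemma 4.1]). It applies to P through the constraint $(f(x),r)\in\operatorname{epi}h$, and its steps are as follows:

(i) describe the admissible parabolas by a second order tangent set, using a stability theorem or a chain rule;

(ii) dualize the resulting auxiliary problem, and show that there is no duality gap;

(iii) show that the curvature term can be discarded in a radial direction;

(iv) pass to the closure of the radial directions, using the compactness of the multiplier set.

We owe to this theory both the arc $td+t^2w$ and the insight that curvature does no harm in radial directions. Indeed, the estimate in Lemma 3.1 is an analytic counterpart of the fact that the second order tangent set to a convex set in a radial direction contains the tangent cone (cf. [2, 5]).

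The saving comes from stating Lemma 3.1 for $h$ itself, rather than for a derivative of $h$ or a tangent set. One line then does the work of (i) and (iii). Step (iv) reduces to the continuity of $h$, since the closure is taken before any multiplier appears. Step (ii) reduces to the existence of a subgradient, with no minimax theorem and no support function formula for $h'$. This last ingredient is itself a special case of the theorem: for constant $f$, part (1) says precisely that $\partial h(f(z))\ne\emptyset$. Not even the first order necessary condition is needed beforehand, as it is the case $d=0$.

The parabolic theory does give more than Theorem 4.1, notably in directions outside $\overline{K(z)}$. We make no claim to simplify those results.

## 5. The wording of the sufficient condition

Part (2) differs from the printed statement in [3] in two words. The first is "nonzero". The Hessian form vanishes at $d=0$, so this direction must be excluded, as it is in Burke's proof.

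The second is "strict", where [3] has "isolated". What is proved there is that $F(x)>F(z)$ for all $x\ne z$ near $z$, and this is contained in Theorem 4.1. The word "isolated" is also used for the property that no other local minimizer lies near $z$; see Robinson [11] for the distinction. The following example shows that this cannot be the meaning here.

**Example 5.1.** Let $g:\mathbb R\to\mathbb R$ be the even function with $g(0)=0$ that agrees with $x^2$ at the points $2^k$, $k\in\mathbb Z$, and is affine between consecutive ones. Then $g$ is convex and $g(x)\ge x^2$. At $a=2^k$ its left and right derivatives are $3a/2$ and $3a$. Put

$$h(v):=\max\{v_1,\ g(v_2)+v_3\},\qquad f(x):=\left(\tfrac1{10}x^2,\ x,\ -\tfrac45x^2\right)^{\mathrm T}.$$

The vector $y^*=(1,0,0)^{\mathrm T}$ lies in $M(0)$ and $\nabla^2_{xx}L(0,y^*)=\tfrac15$, so the hypothesis of part (2) holds at $z=0$. On the other hand, $F(x)=g(x)-\tfrac45x^2$ has left and right derivatives $-a/10$ and $7a/5$ at $a=2^k$. Each of these points is therefore a local minimizer of $F$, and they accumulate at $0$.
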